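# The Capacity Cost of Unicast-Fair Multicast Congestion Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single-rate multicast session is commonly required to send at about the rate that TCP would obtain on its most congested path. We determine how much capacity this requirement costs in the worst case. We use the standard flow-level model, with Poisson arrivals, exponential transfer sizes, constant capacities, and rates in equilibrium with link prices. Unicast sessions are $\alpha$-fair with $\alpha\ge1$, where $\alpha=2$ models TCP. Multicast sessions have at most $R$ receivers and must at all times send at between $a$ and $b$ times the unicast rate of their worst path. We find the exact critical load. Below it, one simple rate rule is stable on every network. Above it, there is a network on which every controller that meets the requirement is unstable, even a centralized one. The critical load equals one if and only if $b/a\ge R^{1/\alpha}$. Thus the $\sqrt R$ unfairness of optimization-based multicast is the least that guarantees use of the full capacity. Under strict TCP-fairness the critical load is below one already for two receivers, and it decays as $9\cdot2^{-4/3}R^{-1/3}$.

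## 1 Introduction

Multicast congestion control has to share the network fairly with unicast traffic, and it has to carry the traffic that the links have room for. Two design approaches have been taken. Protocols such as pgmcc [2] and TFMCC [3, 4] start from fairness: the source finds its most congested receiver and imitates TCP on that path. The optimization-based approach of Shapiro, Towsley and Kurose [1] starts from efficiency: the source responds to the total price of its tree, and the resulting rates maximize aggregate utility.

Shapiro, Towsley and Kurose showed that their approach is only boundedly fair. A session with $R$ receivers obtains between $1$ and $\sqrt R$ times the TCP rate of its worst path. Other session weights shift this interval but leave the ratio of its endpoints unchanged. They asked whether strict fairness could be reached within their framework, and found that the necessary weights depend on the topology. This leaves a basic question. Is the factor $\sqrt R$ a weakness of utility maximization, or does every fairer mechanism have to give something up?

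We show that every fairer mechanism gives up capacity, and we compute the worst-case loss exactly. We let sessions arrive at random, transfer a finite amount of data, and leave. Utility maximization with fixed weights keeps the number of sessions stable whenever each link is offered less than its capacity [12]. Suppose now that multicast rates must always lie between $a$ and $b$ times the unicast rate of the worst path. Put $K=\max\{1,R(a/b)^\alpha\}$, where $\alpha\ge1$ is the exponent of the unicast utility function. We prove that the load which can be guaranteed on all networks is

$$\rho^*(K)=\min\left\{\left(\frac{\sqrt\tau+\sqrt v}{1+\sqrt{\tau v}}\right)^{2}:\ \tau,v\ge1,\ \tau v^\alpha\le K\right\}.\tag{1}$$

This number is less than one whenever $K>1$. For strict TCP-fairness it is about $0.31$ with a thousand receivers and $0.15$ with ten thousand.

The negative half of the result is not tied to a protocol. It covers controllers that know the whole network, remember its history, and choose among several equilibria. It is, however, a worst-case statement. The networks that we construct are very large and have long paths, and we make no claim about typical topologies.

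Section 2 reviews related work, and Section 3 gives the model and the theorem. Section 4 proves stability below the critical load. Sections 5 and 6 construct and analyze the unstable network. Section 7 draws the consequences for bounded fairness.

## 2 Background and Related Work

Kelly, Maulloo and Tan [5] and Low and Lapsley [6] describe congestion control as utility maximization, with congestion signals acting as link prices. We use the $\alpha$-fair utilities of Mo and Walrand [7], for which $U'(x)=x^{-\alpha}$. The case $\alpha=1$ is proportional fairness. Following [1], we represent TCP by $\alpha=2$ and ignore differences in round-trip time.

Wang and Schwartz [8] proposed bounding a multicast rate above and below by multiples of the TCP rate on the worst path. Our fairness requirement is the price form of theirs, as used in [1, Section 7]. There a multicast session with utility $f(R)U(x)$ is shown to satisfy such bounds with

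$$a=(f(R)/R)^{1/\alpha},\qquad b=f(R)^{1/\alpha}.\tag{2}$$

Bhattacharyya, Towsley and Kurose [9] showed that a source which reacts to losses on all of its paths can be throttled severely. This is a principal reason for following only the worst path.

The flow-level model is due to Massoulié and Roberts [10]. Stability of fair sharing below capacity was proved by de Veciana, Lee and Konstantopoulos [11] and, for weighted $\alpha$-fair sharing, by Bonald and Massoulié [12]. We use the Lyapunov function of [12]. Lin and Shroff [14] and Lan et al. [15] show that approximate utility maximization retains a guaranteed part of the stability region. Our positive result is of this kind. Its sharp constant comes from a Kantorovich-type inequality, which we prove by the classical reduction to two-point distributions.

Instability below capacity is known for particular policies, such as class priorities [12] and uncoordinated multipath routing [13]. That growing oscillations can destabilize an underloaded network goes back to Kumar and Seidman [16] and Rybko and Stolyar [17]. For a fixed population of sessions, Andrews and Slivkins [18] construct oscillations under TCP-like control, and Tang et al. [19] show that heterogeneous congestion signals can produce multiple equilibria. We know of no earlier result showing that fairness to unicast forces a loss of stability.

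## 3 Problem Formulation

### 3.1 Sessions, Prices and Rates

A *network* is a finite directed graph with link capacities $c_l>0$ and a finite set of session classes. Class $s$ uses a fixed tree $L(s)$, the union of the paths from its source to at most $R$ receivers. It is *unicast* if it has one receiver and *multicast* otherwise.

Sessions of class $s$ arrive in a Poisson process of rate $\nu_s>0$ and have independent exponential sizes of mean $1/\mu_s$. Put $r_s=\nu_s/\mu_s$. The *load* of the network is

$$\max_l\ \frac1{c_l}\sum_{s:\,l\in L(s)}r_s .$$

Let $n_s$ be the number of class-$s$ sessions present, $x_s$ their rate, and $X_s=n_sx_s$. Then $n_s$ increases by one at rate $\nu_s$ and decreases by one at rate $\mu_sX_s$. If the sessions of a class have different rates, $x_s$ denotes their average. We write $|n|=\sum_sn_s$.

Given link prices $\lambda_l\ge0$, let $T_s=\sum_{l\in L(s)}\lambda_l$ be the tree price, and let $P_s$ be the largest price of a source-to-receiver path. Then

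$$P_s\le T_s\le RP_s.\tag{3}$$

Fix $0<a\le b$. A pair $(x,\lambda)$ is an *$(a,b)$-fair equilibrium* for the state $n$ if

$$\sum_{s:\,l\in L(s)}X_s\le c_l\quad\text{for every }l,\text{ with equality if }\lambda_l>0,\tag{4}$$

and every class with $n_s>0$ has $P_s>0$ and satisfies

$$x_s=T_s^{-1/\alpha}\quad\text{(unicast)},\qquad aP_s^{-1/\alpha}\le x_s\le bP_s^{-1/\alpha}\quad\text{(multicast)}.\tag{5}$$

Here $P_s^{-1/\alpha}$ is the rate of a unicast session on the most congested path at the prevailing prices. Strict unicast fairness, the target of worst-path protocols, is the case $a=b=1$.

An *$(a,b)$-fair controller* selects an $(a,b)$-fair equilibrium for $n(t)$ at each time $t$, measurably and without seeing future arrivals or departures. It may be centralized, randomized, history-dependent and tailored to the network.

### 3.2 The Critical Load

**Theorem 1** *Let $\alpha\ge1$, $R\ge2$ and $0<a\le b$. Put $K=\max\{1,R(a/b)^\alpha\}$, and define $\rho^*(K)$ by (1).*

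*(i) The multicast rate rule*

$$x_s=\max\{\,bT_s^{-1/\alpha},\ aP_s^{-1/\alpha}\}\tag{6}$$

*has an equilibrium in every state, and its equilibria are $(a,b)$-fair. On every network with load less than $\rho^*(K)$, and for any choice of one such equilibrium in each state, $n(t)$ is positive recurrent.*

*(ii) If $K>1$ and $\rho>\rho^*(K)$, there is a network with load at most $\rho$ on which $|n(t)|\to\infty$ almost surely, under every $(a,b)$-fair controller and from every initial state.*

Both halves of the proof lead to the function

$$F(\tau,v,\omega)=\frac{(1+\tau\omega)(1+v\omega)}{(1+\omega)(1+\tau v\omega)}=1-\frac{(\tau-1)(v-1)}{1+\tau v+1/\omega+\tau v\omega},\qquad\omega>0.\tag{7}$$

For $\tau,v\ge1$, its minimum over $\omega$ is attained at $\omega=(\tau v)^{-1/2}$ and equals the expression minimized in (1).

## 4 Stability Below the Critical Load

Rule (6) follows the tree price unless doing so would violate the lower fairness bound. It satisfies (5) because $T_s\ge P_s$. By (3), every nonempty class has

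$$x_s=b_s(\theta_sT_s)^{-1/\alpha},\qquad 1/K\le\theta_s\le1,\tag{8}$$

where $b_s=b$ for multicast and $b_s=\theta_s=1$ for unicast. Each session therefore responds to its tree price distorted by a factor of at most $K$. The following inequality bounds the effect of this distortion.

**Lemma 1** *Let $u\ge0$ and $\theta\in[1/K,1]$ be random variables on a finite probability space. Then*

$$\mathbb E[\theta u^{\alpha+1}]\ \ge\ \rho^*(K)\,\mathbb E[u]\,\mathbb E[\theta u^\alpha].$$

**Proof:** We may assume $\mathbb E[u]>0$. Put $u_0=\mathbb E[\theta u^{\alpha+1}]/\mathbb E[\theta u^\alpha]$. Keeping $u_0$ fixed, maximize $\mathbb E[u]$ over all probability vectors on the space that satisfy $\mathbb E[\theta u^\alpha(u-u_0)]=0$. It suffices to show that the maximum is at most $u_0/\rho^*(K)$.

This linear program has two equality constraints, so it has an optimum supported on at most two points. If $u\in\{0,u_0\}$ on that support, then $\mathbb E[u]\le u_0$, and we are done since $\rho^*\le1$. Otherwise the support consists of points $(u_1,\theta_1)$ and $(u_2,\theta_2)$, with positive probabilities $p_1,p_2$ and $0<u_1<u_0<u_2$. Set

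$$v=u_2/u_1,\qquad\tau=\theta_1/(\theta_2v^\alpha),\qquad\omega=p_2/(\tau p_1).$$

Then

$$u_0=u_1\frac{1+v\omega}{1+\omega},\qquad\mathbb E[u]=u_1\frac{1+\tau v\omega}{1+\tau\omega},$$

so $u_0/\mathbb E[u]=F(\tau,v,\omega)$. If $\tau\le1$, this is at least $1$ by (7). If $\tau>1$, it is at least $\rho^*(K)$, because $\tau v^\alpha\le K$. □

**Proof of Theorem 1(i):** We first show that equilibria exist. Fix $n$, and truncate the rate of each nonempty class at $1+\max_lc_l$. The rates are then continuous functions of $\lambda\ge0$. Choose $\lambda_{\max}$ so large that a link with this price is underloaded whatever the other prices are.

Consider the map that adds to each $\lambda_l$ the excess demand on $l$ and projects the result onto $[0,\lambda_{\max}]$. It has a fixed point by Brouwer's theorem. No coordinate of the fixed point equals $\lambda_{\max}$, so (4) holds. By (4), the truncation is inactive.

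Now let the load be $\rho<\rho^*(K)$, and let $n\ne0$. Put $u_s=X_s/r_s$ and $y_s=b_sn_s/r_s$. By (8), $y_s^\alpha=\theta_sT_su_s^\alpha$, where we take $\theta_s=1$ for empty classes. By (4),

$$\sum_sr_sT_su_s=\sum_l\lambda_lc_l\ \ge\ \frac1\rho\sum_sr_sT_s.$$

Thus $\mathbb E[u]\ge1/\rho$ when class $s$ has probability proportional to $r_sT_s$. Lemma 1 gives

$$\sum_sX_sy_s^\alpha\ \ge\ \frac{\rho^*(K)}\rho\sum_sr_sy_s^\alpha .$$

The jump rates are bounded, so the drift of $V(n)=\sum_sr_sy_s^{\alpha+1}/((\alpha+1)b_s\mu_s)$ is

$$\sum_s(r_s-X_s)y_s^\alpha+O(|n|^{\alpha-1})\ \le\ -\Big(\frac{\rho^*(K)}\rho-1\Big)\sum_sr_sy_s^\alpha+O(|n|^{\alpha-1}).$$

This is at most $-1$ outside a finite set. The chain is irreducible, so Foster's criterion gives positive recurrence. □

## 5 A Network That No Fair Controller Can Stabilize

### 5.1 Effect of Moving Points of Congestion

We begin with an informal description. A multicast session whose tree price $T$ lies on one path may send at rate at most $bT^{-1/\alpha}$. If the same price is spread evenly over $R$ disjoint paths, the session must send at rate at least $a(T/R)^{-1/\alpha}=bK^{1/\alpha}T^{-1/\alpha}$. Moving the congestion therefore forces any fair controller to change the session's weight by a factor of at least $K$.

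Take $k$ equally backlogged classes, each offering one unit of traffic. For every set of $\pi k$ classes, provide a link of capacity $\pi k/\rho$ that they share. Suppose that a fraction $p$ of the classes have their price spread and send $v$ times as fast as the others. The saturated links are those containing all the fast classes, and the other links are partly idle. With $\pi=p+(1-p)/\tau$, a fast class has $\tau$ times the tree price of a slow one, so fairness forces $\tau v^\alpha\ge K$. The mean class rate works out to $F(\tau,v,p/(1-p))/\rho$. If this is less than one and the fast set rotates quickly, all backlogs grow.

The difficulty is to make the fast set rotate when capacities and arrival rates are constant and the controller is trying to prevent it. We do this with a clock made of additional classes of negligible load. Each link is replaced by many copies that carry different clock classes. Only the most heavily used copies can have a price, so small differences between the clock rates decide where the price goes. The rest of this section and the next make this precise.

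### 5.2 Links and Classes

Assume $K>1$, so that $aR^{1/\alpha}=bK^{1/\alpha}$. The parameters used here are fixed in Section 5.3. List all subsets of $\{1,\dots,k\}$ of size $pk$ as $A_\phi$, $\phi\in\mathbb Z_M$, where $M=\binom k{pk}$.

There is one *core link* for every triple $(G,d,z)$ with

$$G\subseteq\{1,\dots,k\},\quad|G|=\pi k,\qquad d\in\{0,\dots,N^2-1\},\qquad z\in\{0,1\}^{\mathbb Z_M}.$$

All core links have capacity $C=\pi k/\rho_0$. We call $d$ the *slot* of the link. A core link is a *read link* if $d<N$ and a *drive link* otherwise. Table 1 lists the classes.

| Class | Type | $\nu_s$ | $\mu_s$ | Uses $(G,d,z)$ exactly when |
|---|---|---|---|---|
| main class $i$, $1\le i\le k$ | multicast | $1$ | $1$ | $i\in G$ |
| balancer $B_j$, $0\le j<N^2$ | unicast | $\varepsilon$ | $\mu_{\rm slow}$ | $d\ne j$ |
| relay $Y_{\phi j}$, $N\le j<N^2$ | multicast | $\varepsilon^2$ | $\mu_{\rm slow}$ | $d<N$, or ($d=j$ and $z_\phi=1$) |
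| relay reference $Y'_{\phi j}$ | unicast | $bK^{1/(2\alpha)}\varepsilon^2$ | $\mu_{\rm slow}$ | $d<N$, or ($d=j$ and $z_\phi=0$) |
| timer $Z_\phi$ | unicast | $\varepsilon^3$ | $\mu_{\rm fast}$ | ($d<N$ and $z_\phi=0$), or ($d\ge N$ and $z_{\phi-1}=0$), or ($d\ge N$ and $d$ is odd) |
| timer reference $Z'_\phi$ | unicast | $(1-\chi)\varepsilon^3$ | $\mu_{\rm fast}$ | ($d<N$ and $z_\phi=1$), or $d\ge N$ |

Table 1: The classes of the unstable network. The index $\phi$ ranges over $\mathbb Z_M$.

Each multicast class divides its core links among branches $0,\dots,R-1$.

- Main class $i$ puts a drive link on branch $d\bmod R$ if $z$ is the $\phi$-th unit vector for some $\phi$ with $i\in A_\phi$. It puts all its other links on branch $0$.
- Call a read link *$\phi$-marked* if $z_\phi=1$ and $z_{\phi-1}=0$. Relay $Y_{\phi j}$ puts each $\phi$-marked read link on branch $d\bmod R$. It puts all its other links on branch $0$.

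To obtain a graph, give the core links disjoint endpoints, and give each class its own source and receivers. Join the core links of each branch, or of each unicast class, into a path from the source to a receiver, using private connecting links of capacity $2C$. Each multicast route is then a tree with $R$ receivers. Every class uses a core link, so $X_s\le C$, and the connecting links never have a price. We ignore them from now on.

### 5.3 Choice of Parameters

The order of the choices matters.

1. Fix $\rho_0$ with $\rho^*(K)<\rho_0<\min\{\rho,1\}$. By (1), (7) and continuity, there are rationals $\tau,v>1$ and $p\in(0,1)$ with $\tau v^\alpha<K$ and $F(\tau,v,p/(1-p))<\rho_0$.

2. For $\beta\ge0$, put
$$\pi=p+\beta+\frac{1-p}\tau,\quad J=1+(p-\beta)(v-1),\quad\kappa=\frac{1-\pi}J,\quad\eta=\frac14\Big(1-\kappa-\frac\pi{\rho_0}\Big).$$
At $\beta=0$ we have $\pi/(1-\kappa)=F(\tau,v,p/(1-p))$, so $\eta>0$. Fix a rational $\beta\in(0,p)$ so small that $\pi<1$ and $\beta\le\eta/4$.

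3. Put $b'=\max\{1,bR^{1/\alpha}\}$ and
$$g_-=\frac\pi{2\rho_0b'},\qquad g_+=\frac1{a\rho_0\eta},\qquad\gamma_-=\frac{g_-}{1+g_+},\qquad\gamma_+=\frac{g_+}{g_-}\ge1,$$
$$c_0=\gamma_-\big((3/2)^{1/\alpha}-1\big),\qquad\chi=\frac{c_0}{8(1+c_0)}.$$

4. Choose $k$ so that $pk$, $\beta k$ and $\pi k$ are integers, $M\ge3$, and
$$\frac{4\gamma_+}{\chi\beta^3k}\le\frac{\eta\rho_0}2.\tag{9}$$

5. Choose $0<\delta\le\chi/20$ so that
$$\frac{12\gamma_+\delta}\chi\le\min\Big\{\frac\chi4,\frac{\eta\rho_0}2\Big\},\qquad(1-\delta)^\alpha K\ge(1+\delta)\tau v^\alpha.\tag{10}$$

6. Put $h=\delta\eta/(4(C+2))$, and choose $\mu_{\rm fast}\ge1$ so that
$$\frac{2M}{\chi\,\mu_{\rm fast}\,g_-}\le\log(1+h).\tag{11}$$

7. Choose a sufficiently large multiple $N$ of $2R$. Then choose sufficiently small positive numbers $\zeta$, $\mu_{\rm slow}$, $\varepsilon$ and $\xi$, in that order. The numbers $\zeta$ and $\xi$ are error tolerances used only in the analysis.

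Section 6 imposes finitely many conditions on the choices in step 7. Each condition involves only parameters chosen earlier than the one it restricts, and none depends on the controller or on time.

The traffic offered to a core link is $\pi k+O(\varepsilon/\mu_{\rm slow})$. Hence the load is at most $\rho$ for small $\varepsilon$.

## 6 Instability Above the Critical Load

### 6.1 Standing Conditions

Fix an $(a,b)$-fair controller. We start the process at a large time $t_0$ in the state $n_s(t_0)=\lceil\hat n_s\rceil$, defined as follows. For timers and timer references,

$$\hat n_s=\frac{\nu_st_0}{1+\mu_{\rm fast}g_+},$$

except that the value for $Z_0$ is multiplied by $1-3\chi$. For all other classes, $\hat n_s=\nu_st_0$. General initial states are treated in Section 6.5.

Define $E_s$ by

$$n_s(t)=\hat n_s+\int_{t_0}^t(\nu_s-\mu_sX_s)\,dt'+E_s(t).\tag{12}$$

Then $E_s(t)-E_s(t_0)$ is a martingale with variance at most $(\nu_s+\mu_sC)(t-t_0)$. Apply Doob's inequality up to each time $2^jt_0$, $j\ge1$, and sum over $j$. This shows that

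$$|E_s(t)|\le\xi t\qquad\text{for all }s\text{ and all }t\ge t_0\tag{13}$$

with probability $1-O(1/(\xi^2t_0))$, uniformly over controllers. We take $t_0$ large enough that this probability is at least $1/2$. Until Section 6.5 we work on a single sample path satisfying (13).

For small $\zeta$, $\varepsilon$ and $\xi$, (12) gives

$$n_s(t)\le(1+\zeta)\nu_st\le2\nu_st,\qquad|n(t)|\le2kt.\tag{14}$$

Call the balancers, relays and relay references *slow*. Let $\bar n$ be the average backlog of the main classes. Let $t^*\le\infty$ be the infimum of the times at which one of the conditions

$$\bar n(t)\ge\eta t,\qquad n_s(t)\ge(1-\zeta)\nu_st\quad\text{for every slow }s\tag{15}$$

fails. Our goal is to prove $t^*=\infty$. Sections 6.2–6.4 concern times $t_0\le t<t^*$.

### 6.2 Location of the Price

Let $\Lambda=\sum_l\lambda_l$, which is positive by (15), and let $g=\Lambda^{-1/\alpha}$. The *share* of a set of links is its total price divided by $\Lambda$. Write $q_s=T_s/\Lambda$, and let $Q_j$ be the share of slot $j$. A link is *priced* if $\lambda_l>0$. We write $X(B_j)$, $n(B_j)$ and so on for the rates and backlogs of named classes.

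All core links have the same capacity. By (4), *a priced link carries at least as much traffic as any other core link*. We call this the comparison principle.

By (3) and (5), every nonempty class has $X_s\le b'gn_sq_s^{-1/\alpha}$. Since $\alpha\ge1$ and $q_s\le1$,

$$q_sX_s\le b'gn_s\qquad\text{for every }s.\tag{16}$$

By (4), $\sum_sq_sX_s=C$, so $C\le b'g|n|$. In the other direction, each main class has $X_i\ge agn_i$. The $\pi k$ main classes with the largest backlogs share a link, so $C\ge ag\,\pi k\,\bar n$. With (14) and (15), these bounds give

$$g_-/t\le g(t)\le g_+/t.\tag{17}$$

The balancers spread the price evenly over the slots.

**Lemma 2** *For every slot $j$, $|Q_j-N^{-2}|\le N^{-3}$.*

**Proof:** Let $W(l)$ be the total rate on link $l$ of the relays, the timers and their references. By (14), (16) and (17), $\sum_l(\lambda_l/\Lambda)W(l)=O(\varepsilon^2)$. Let $j$ maximize $Q_j$. Since $Q_j\ge N^{-2}$, some priced link $l=(G,j,z)$ has $W(l)=O(\varepsilon^2)$, with a constant that may depend on $N$.

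Comparing $l$ with $(G,j',z)$ gives $X(B_j)\le X(B_{j'})+O(\varepsilon^2)$, that is,

$$n(B_j)\,g\,(1-Q_j)^{-1/\alpha}\le n(B_{j'})\,g\,(1-Q_{j'})^{-1/\alpha}+O(\varepsilon^2).$$

Divide by $n(B_j)g\ge(1-\zeta)\varepsilon g_-$, and use (14) and (15). We obtain

$$1-Q_{j'}\le\Big(\frac{1+\zeta}{1-\zeta}+O(\varepsilon)\Big)^\alpha(1-Q_j).$$

For small $\zeta$ and $\varepsilon$, this gives $0\le Q_j-Q_{j'}\le N^{-3}$ for all $j'$. The shares have mean $N^{-2}$, and the lemma follows. □

The relays copy information from the read links to the drive links.

**Lemma 3** *If no priced read link is $\phi$-marked, then every priced drive link has $z_\phi=0$. If every priced read link is $\phi$-marked, then every priced drive link has $z_\phi=1$.*

**Proof:** Fix $j\ge N$, and write $Y,Y'$ for $Y_{\phi j},Y'_{\phi j}$. In this proof $o(1)$ tends to zero as $N\to\infty$ and $\zeta\to0$. By Lemma 2, both classes have tree price $(1+o(1))\Lambda/N$. By (14) and (15), $n(Y')/n(Y)=(1+o(1))\,bK^{1/(2\alpha)}$.

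In the first case, all the price of $Y$ lies on branch $0$. Then (5) gives

$$X(Y)/X(Y')\le(1+o(1))K^{-1/(2\alpha)}.$$

In the second case, the priced links of each branch lie in at most $N/R+1$ slots. The worst path price of $Y$ is then at most $(1+o(1))\Lambda/(RN)$, and (5) gives

$$X(Y)/X(Y')\ge(1-o(1))K^{1/(2\alpha)}.$$

Recall that $K>1$, and note that $X(Y')\ge(1-\zeta)bg_-\varepsilon^2$. Hence $X(Y)-X(Y')$ is negative in the first case and positive in the second, with magnitude at least a positive constant times $\varepsilon^2$.

Flipping $z_\phi$ on a drive link in slot $j$ exchanges $Y$ and $Y'$. Its only other possible effect is to add or remove $Z_{\phi+1}$. That class uses all drive links in odd slots, so its share is at least $1/3$ by Lemma 2. Its rate is therefore $O(\varepsilon^3)$ by (16). For small $\varepsilon$, the comparison principle gives both claims. □

### 6.3 The Clock

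Call timer $Z_\phi$ *idle* at a given time if every priced drive link has $z_{\phi-1}=0$. Call it *armed* if every priced drive link has $z_{\phi-1}=1$. It may be neither. By Lemma 2, for large $N$:

- every timer has $q_s\ge1/3$;
- an armed timer has $q_s\le2/3$, since it avoids the priced drive links in even slots;
- an idle timer, and every timer reference, has $q_s\ge1-2/N$.

An armed timer pays a lower price, so its backlog falls below the usual level. We measure this deficit in a way that allows for the controller's influence on $g$. Define $w$ by

$$\dot w=1-\mu_{\rm fast}\,g\,w,\qquad w(t_0)=t_0/(1+\mu_{\rm fast}g_+).$$

Differential equations are understood to hold almost everywhere. By (17) and comparison with linear functions,

$$\frac t{1+\mu_{\rm fast}g_+}\le w(t)\le\frac t{1+\mu_{\rm fast}g_-}.\tag{18}$$

Thus $\gamma=\mu_{\rm fast}gw$ lies in $[\gamma_-,\gamma_+]$.

Let $s$ be a timer or a timer reference, and put $m_s=q_s^{-1/\alpha}\in[1,3]$. Since $s$ is unicast, $X_s=gm_sn_s$. Let $\tilde n_s$ solve

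$$\dot{\tilde n}_s=\nu_s-\mu_{\rm fast}\,g\,m_s\tilde n_s,\qquad\tilde n_s(t_0)=\hat n_s.$$

By (12), $D=n_s-\tilde n_s-E_s$ satisfies $\dot D=-\mu_{\rm fast}gm_s(D+E_s)$ and $D(t_0)=0$. Hence $|D(t)|\le\sup_{t'\le t}|E_s(t')|\le\xi t$, and

$$|n_s(t)-\tilde n_s(t)|\le2\xi t.\tag{19}$$

Define the *deficit* $f_s$ by $\tilde n_s=\nu_sw(1-f_s)$, and define *clock time* $\sigma$ by $d\sigma=dt/w$. Differentiating gives

$$\frac{df_s}{d\sigma}=-f_s+\gamma\,(m_s-1)(1-f_s).$$

Write $f_\phi$ for the deficit of $Z_\phi$. Initially $f_0=3\chi$ and all other deficits are zero. All deficits remain in $[0,1]$, and those of the timer references remain $O(1/N)$. For large $N$,

$$\begin{aligned}
-f_\phi\le df_\phi/d\sigma&\le2\gamma_+&&\text{always},\\
df_\phi/d\sigma&\le\delta-f_\phi&&\text{if }Z_\phi\text{ is idle},\\
df_\phi/d\sigma&\ge c_0-(1+c_0)f_\phi&&\text{if }Z_\phi\text{ is armed}.
\end{aligned}\tag{20}$$

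The read links report whether a deficit is above or below $\chi$.

**Lemma 4** *If $f_\phi\le\chi-\delta$, then every priced read link has $z_\phi=0$. If $f_\phi\ge\chi+\delta$ and $Z_\phi$ is idle, then every priced read link has $z_\phi=1$.*

**Proof:** Measure rates in units of $\varepsilon^3gw$. By (18) and (19), the rate of $Z_\phi$ is $m_s(1-f_\phi)+O(\xi/\varepsilon^3)$, with $s=Z_\phi$. The rate of $Z'_\phi$ is $1-\chi+O(1/N)+O(\xi/\varepsilon^3)$.

Take $N$ large and $\xi$ small. The rate of $Z'_\phi$ is then within $\delta/3$ of $1-\chi$. The rate of $Z_\phi$ is always at least $1-f_\phi-\delta/3$, and it is at most $1-f_\phi+\delta/3$ when $Z_\phi$ is idle. So $Z_\phi$ has the strictly larger rate in the first case and the strictly smaller rate in the second.

Flipping $z_\phi$ on a read link exchanges these two classes and changes nothing else. The comparison principle gives the result. □

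We say that *stage $\phi$ can begin* when

$$f_\phi\ge3\chi,\qquad f_\psi\le\chi-2\delta\quad\text{for all }\psi\ne\phi.\tag{21}$$

The *steady period* of the stage lasts until $f_\phi$ falls to $\chi+\delta$. The *handover* then lasts until $f_\phi$ falls to $\chi-2\delta$, which ends the stage. Stage $0$ begins at $t_0$.

**Lemma 5** *Suppose stage $\phi$ begins with (21). Up to time $t^*$, the following hold.*

*(a) Throughout the steady period, every priced drive link has $z$ equal to the $\phi$-th unit vector.*

*(b) In clock time, the stage lasts at most $2/\chi$ and the handover at most $6\delta/\chi$. A completed steady period lasts at least $1$.*

*(c) When the stage ends, stage $\phi+1$ can begin.*

**Proof:** Consider the stage for as long as

$$f_\psi\le\chi-\delta\qquad\text{for all }\psi\notin\{\phi,\phi+1\}.\tag{22}$$

For such $\psi$, Lemmas 4 and 3 give $z_\psi=0$ on all priced links, so $Z_{\psi+1}$ is idle. Thus every timer except possibly $Z_{\phi+1}$ and $Z_{\phi+2}$ is idle. Since $M\ge3$, this includes $Z_\phi$.

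By (20), $f_\phi$ decreases at a clock rate between $\chi/2$ and $f_\phi$. This gives the bounds in (b), the last because $\log(3\chi/(\chi+\delta))>1$. Also by (20), the deficit of an idle timer cannot rise above $\chi-2\delta$ once it is at or below that level.

In the steady period, Lemma 4 gives $z_\phi=1$ on all priced read links. These links also have $z_{\phi-1}=0$. So all of them are $\phi$-marked and none is $(\phi+1)$-marked, and Lemma 3 gives (a). In particular, $Z_{\phi+1}$ is armed and $Z_{\phi+2}$ is idle. The period lasts at least one unit of clock time, so at its end (20) gives

$$f_{\phi+1}\ge\frac{c_0}{2(1+c_0)}=4\chi,\qquad f_{\phi+2}\le\frac\chi e+\delta\le\frac\chi2.$$

During the handover we apply only the first line of (20) to these two timers. By (10),

$$f_{\phi+1}\ge4\chi-\frac{6\delta}\chi\ge3\chi,\qquad f_{\phi+2}\le\frac\chi2+\frac{12\gamma_+\delta}\chi\le\chi-2\delta.$$

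We have shown that the deficits in (22) are at most $\chi-2\delta$ for as long as (22) holds. By continuity, (22) holds throughout the stage. The same bounds give (c). □

The stages therefore follow one another in cyclic order, whatever the controller does. Starting at $t_0$, group them into *cycles* of $M$ stages.

Consider a cycle that starts at time $t_1$. It takes at most $2M/\chi$ units of clock time, and $dt/d\sigma=w\le t/(\mu_{\rm fast}g_-)$. By (11), the cycle lies in $[t_1,(1+h)t_1]$, whether it is completed or is cut short by $t^*$. For small $\xi$, (12) and (13) then give

$$|n_i(t)-n_i(t')|\le(C+2)ht_1=\delta\eta t_1/4\tag{23}$$

for every main class $i$ and all $t,t'$ in this interval. By (18) and Lemma 5(b), a completed cycle $[t_1,t_2]$ has

$$t_2-t_1\ge Mt_1/(1+\mu_{\rm fast}g_+).\tag{24}$$

### 6.4 Growth of the Backlog

Among the main classes, let $X_*$ be the $(\pi k)$-th largest rate, $\bar X$ the average rate, and $n_*$ the $(\beta k)$-th largest backlog. By (14), $\bar n\le n_*+2\beta t$. Hence

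$$n_*\ge\eta t/2.\tag{25}$$

The $\pi k$ fastest main classes share a link, so

$$X_*\le1/\rho_0,\qquad\bar X\le\pi/\rho_0+(1-\pi)X_*.\tag{26}$$

Changing $G$ affects only the main classes on a link. By the comparison principle, the set $G$ of a priced link consists of $\pi k$ fastest main classes. Consequently

$$X_i\ge X_*\quad\text{whenever }T_i>0,\text{ and in particular whenever }n_i>0.\tag{27}$$

Fairness forces the heavily backlogged classes of $A_\phi$ to exceed this rate.

**Lemma 6** *In the steady period of stage $\phi$, every $i\in A_\phi$ with $n_i\ge(1-\delta)n_*$ has $X_i\ge vX_*$.*

**Proof:** We may assume $X_*>0$. By Lemma 5(a), a main class $j\notin A_\phi$ has all of its price on branch $0$, so $P_j=T_j$. Suppose also that $n_j\le n_*$. Then either $T_j=0$, or (27) and (5) give $X_*\le bn_*T_j^{-1/\alpha}$. In both cases $q_j\le(bn_*g/X_*)^\alpha$.

There are at most $(1-p)k$ such classes and at most $(p+\beta)k$ other main classes. Every core link carries $\pi k$ main classes, so $\sum_{j=1}^kq_j=\pi k$. Therefore

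$$\pi\le p+\beta+(1-p)(bn_*g/X_*)^\alpha.$$

By the definition of $\pi$, this means $X_*\le\tau^{1/\alpha}bn_*g$.

Now let $i\in A_\phi$. By Lemma 5(a), the priced links of each of its branches lie in at most $N^2/R+N$ slots. For large $N$, Lemma 2 gives $P_i\le(1+\delta)\Lambda/R$. If $n_i\ge(1-\delta)n_*$, then (5) and (10) give

$$X_i\ge(1-\delta)\Big(\frac K{1+\delta}\Big)^{1/\alpha}bn_*g\ \ge\ v\,\tau^{1/\alpha}bn_*g\ \ge\ vX_*.\qquad\square$$

The controller need not keep the main backlogs equal, so their average alone is not a sufficient measure of progress. Let $H$ be the average of the $\beta k$ largest main backlogs, and put

$$\Phi=\bar n-\kappa H.$$

The coefficient $\kappa$ has been chosen so that the unknown rate $X_*$ cancels from the growth of $\Phi$.

**Lemma 7** *Over every completed cycle $[t_1,t_2]$, we have $\Phi(t_2)-\Phi(t_1)\ge2\eta(t_2-t_1)$.*

**Proof:** Put $\Delta=t_2-t_1$ and $I=\int_{t_1}^{t_2}X_*\,dt$. Let $S$ be a set of $\beta k$ main classes with the largest backlogs at time $t_2$. The bound (23) also applies to the order statistic $n_*$. With (25), it shows that every $i\in S$ satisfies

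$$n_i(t)\ge n_*(t)-\delta\eta t_1/2\ge(1-\delta)n_*(t)>0$$

throughout the cycle.

Call stage $\phi$ *good* if $|A_\phi\cap S|\ge(p-\beta)|S|$. In the steady period of a good stage, (27) and Lemma 6 show that the average rate over $S$ is at least $JX_*$.

The cycle visits each set of size $pk$ once. For a uniformly chosen set of that size, the size of its intersection with $S$ is hypergeometric, with mean $p|S|$ and variance at most $|S|$. By Chebyshev's inequality, at most a fraction $1/(\beta^3k)$ of the stages are not good. This count holds for every possible $S$.

By Lemma 5(b), the handovers and the stages that are not good occupy at most a fraction $2/(\chi\beta^3k)+6\delta/\chi$ of the clock time of the cycle. By (18), $dt/d\sigma$ varies over the cycle by a factor of at most $2\gamma_+$. So by (9) and (10), they occupy real time at most $\eta\rho_0\Delta$. Since $X_*\le1/\rho_0$,

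$$\int_{t_1}^{t_2}\frac1{|S|}\sum_{i\in S}X_i\,dt\ \ge\ J(I-\eta\Delta).$$

The average backlog over $S$ equals $H$ at $t_2$ and is at most $H$ at $t_1$. Therefore (12), (13) and (26) give

$$H(t_2)-H(t_1)\le\Delta-J(I-\eta\Delta)+2\xi t_2,$$

$$\bar n(t_2)-\bar n(t_1)\ge(1-\pi/\rho_0)\Delta-(1-\pi)I-2\xi t_2.$$

Subtract $\kappa$ times the first inequality from the second. Since $\kappa J=1-\pi$, the terms in $I$ cancel, leaving

$$\Phi(t_2)-\Phi(t_1)\ge4\eta\Delta-\eta\Delta-4\xi t_2.$$

By (24), $4\xi t_2\le\eta\Delta$ for small $\xi$. □

### 6.5 Proof of Theorem 1(ii)

We first show that (13) implies $t^*=\infty$. Suppose that $t^*$ is finite.

Initially $\Phi(t_0)\ge(1-\kappa)t_0\ge2\eta t_0$. By (24), only finitely many cycles start before $t^*$. Let $t_1$ be the start of the last one. Lemma 7 gives $\bar n(t_1)\ge\Phi(t_1)\ge2\eta t_1$. Since $t^*\le(1+h)t_1$, (23) gives

$$\bar n(t^*)\ge\tfrac74\eta t_1>\eta t^*.$$

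Before $t^*$, every slow class has $q_s\ge1/(2N)$ by Lemma 2. Hence $X_s\le4Nb'g_+\nu_s$ by (14), (16) and (17). For small $\mu_{\rm slow}$ and $\xi$, (12) gives

$$n_s(t^*)\ge(1-4Nb'g_+\mu_{\rm slow})\nu_st^*-\xi t^*>(1-\zeta)\nu_st^*.$$

All the conditions in (15) thus hold strictly at $t^*$. By right-continuity they hold for a while longer, contradicting the definition of $t^*$. So from the starting state of Section 6.1, with probability at least $1/2$, we have $|n(t)|\ge\eta kt$ for all $t\ge t_0$.

Now take any initial state, and fix an integer $n_0$. Choose $t_0$ so large that every coordinate of the starting state of Section 6.1 exceeds $n_0$. The total jump rate is bounded and the arrival rates are positive. Hence there is $p_0>0$ such that, from any state with $|n|\le n_0$ and whatever the past, the process reaches that starting state through arrivals alone with probability at least $p_0$.

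Given the past, the controller is again an $(a,b)$-fair controller from that moment on. We may relabel the moment as $t_0$ and apply the preceding result. Consequently, at every jump time with $|n|\le n_0$, the conditional probability that $|n(t)|\to\infty$ is at least $p_0/2$.

By Lévy's zero-one law, these conditional probabilities converge almost surely to the indicator of $\{|n(t)|\to\infty\}$. That indicator is zero on the event that $|n|\le n_0$ at infinitely many jump times, so this event has probability zero. Since $n_0$ was arbitrary, $|n(t)|\to\infty$ almost surely. □

## 7 Consequences for Bounded Unicast Fairness

We can now answer the question raised in the introduction. Throughout this section the model is that of Section 3, with $\alpha\ge1$ and $R\ge2$.

**Corollary 1** *Every network with load less than one and at most $R$ receivers per session can be stabilized by an $(a,b)$-fair controller if and only if $b/a\ge R^{1/\alpha}$.*

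**Proof:** We have $\rho^*(1)=1$, and $\rho^*(K)<1$ for $K>1$ by (7). Apply Theorem 1. □

The bounds (2) have ratio exactly $R^{1/\alpha}$. For these bounds, rule (6) reduces to the optimization-based rule $x_s=(f(R)/T_s)^{1/\alpha}$. The unfairness found in [1] therefore cannot be reduced by any mechanism that keeps the full stability region. In particular, a TCP-fair mechanism of that kind must sometimes exceed the TCP rate by a factor approaching $\sqrt R$ if it never falls below it. If it never exceeds the TCP rate, it must sometimes fall short by the same factor.

The TFMCC specification [4] regards a rate within a factor of two of TCP as reasonably fair. Imposed at all times, this is the case $a=1/2$, $b=2$, $\alpha=2$. It is compatible with full capacity on all networks exactly when $R\le16$.

**Corollary 2** *For fixed $a$ and $b$, as $R\to\infty$,*

$$\rho^*\sim(\alpha+1)^2\,\alpha^{-2\alpha/(\alpha+1)}\,(b/a)^{\alpha/(\alpha+1)}\,R^{-1/(\alpha+1)}.$$

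**Proof:** The square root of the objective in (1) is $(\tau^{-1/2}+v^{-1/2})/(1+(\tau v)^{-1/2})$. Its minimum tends to zero as $K\to\infty$, so the minimizing $\tau$ and $v$ tend to infinity. The minimum is therefore asymptotic to that of $\tau^{-1/2}+v^{-1/2}$ subject to $\tau v^\alpha\le K$. The latter is attained at $\tau=\alpha^2v$ and equals $(\alpha+1)(\alpha^{-\alpha}K^{-1/2})^{1/(\alpha+1)}$. □

| Receivers $R$ | 2 | 10 | 100 | 1,000 | 10,000 |
|---|---|---|---|---|---|
| Critical load | 0.985 | 0.85 | 0.55 | 0.31 | 0.15 |

Table 2: Approximate values of (1) under strict TCP-fairness ($a=b=1$, $\alpha=2$).

The theorem also gives the exact robustness of the Bonald–Massoulié stability theorem to changing weights. This statement concerns unicast networks.

**Corollary 3** *Let $K>1$. Suppose that in each state $n$ the rates of a unicast network maximize $\sum_sw_s(n)\,n_sU(x_s)$ subject to the capacity constraints, where $U'(x)=x^{-\alpha}$ and $w_s\le w_s(n)\le Kw_s$ for constants $w_s>0$. Then $n(t)$ is positive recurrent whenever the load is less than $\rho^*(K)$. No larger constant has this property.*

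**Proof:** The Kuhn–Tucker conditions are (4) and (8), with $b_s=w_s^{1/\alpha}$ and $\theta_s=w_s/w_s(n)$. The drift argument of Section 4 uses nothing else.

For the converse, take an integer $R\ge K$ and $(b/a)^\alpha=R/K$, and run rule (6) on the network of Section 5. By (8), its rates solve a weighted problem of the stated form. That problem depends only on which core links each class uses. We may therefore reconnect the core links of each class into a single path without changing the rates. The resulting unicast network is unstable by Theorem 1(ii). □

## 8 Conclusion

We have determined the worst-case tradeoff between fairness to unicast and stability for single-rate multicast in the flow-level price model. A session that responds only to its worst path does not pay for all the congestion it causes. As the congestion moves, the part that it does not pay for changes, and this can make an underloaded network unstable. Responding to the whole tree price avoids the problem, at the cost of the $R^{1/\alpha}$ unfairness identified in [1]. Between these two designs, rule (6) achieves the best possible load guarantee.

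Several questions remain open. Our networks are very large, and it would be useful to know the critical load when path lengths are bounded or the topology is restricted. We required fairness at every instant, and a requirement on time averages might cost less. Finally, multi-rate multicast lets receivers behind different bottlenecks take different rates, and the corresponding tradeoff there may be different.
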